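# ASYMPTOTICALLY MINIMAX FUNCTION ESTIMATION WHEN THE ORDER CONSTRAINTS ARE NOT KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known constant bounds can be imposed on a non-parametric estimator, by truncation and smoothing, without changing its rate. We ask what it costs to obey constraints that are not known. For a continuous, compactly supported function $f$ of one variable, observed in Gaussian white noise of level $N^{-1/2}$, we construct a $C^\infty$ estimator which, with prescribed probability, equals $f\circ\tau$ for some non-decreasing $\tau$. Its range, all its Wiener–Young variations and all its numbers of level crossings are then at most those of $f$. We find the minimax exponent under this requirement over balls of $B^s_{pq}$, $1\le p,q\le\infty$, $s>1/p$, for every $L_r$ loss, $1\le r\le\infty$. It is the classical exponent unless $s-1/p>2$ and $r>(2s+1)/(s-2)$. In that region the exact rate at a fixed confidence level of at least $7/8$ is $N^{-(2+1/r)/5}$, however large $s$ is. For preservation of the range alone, we find the exact cost in every dimension $d$, for $s>d/p$ with $s-d/p\ne2$.

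**Mathematics Subject Classification:** Primary 62G05; Secondary 62C20, 62G15, 41A29, 26A45

**Key Words and Phrases:** unknown order constraints, variation diminishing estimator, asymptotic-minimax rate, saturation, Besov space, Wiener–Young variation

## 1 Introduction

Our aim is to find how accurately a function can be estimated by a procedure that obeys its order constraints without being told what they are. When constant bounds $v\le f\le w$ are known, [Dechevsky *et al.* (1999)] truncate a given estimator and convolve the result with an approximate identity $\Phi_\varepsilon$. This "pos-$\varepsilon$ smooth" keeps the $L_r$ rate of the original estimator over Besov, Triebel–Lizorkin and Wiener–Young classes. But one may not know the bounds, or even whether $f$ is non-negative. Nor does one usually know the Wiener–Young variations $\vee_\omega f$, which an estimator free of spurious oscillation should not exceed.

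Several earlier results point in this direction. Soft wavelet thresholding is, with high probability, as smooth as $f$ in a range of Besov norms [Donoho *et al.* (1995)]. This holds only up to a constant factor, so it does not prevent overshoot. One-sided confidence statements about oscillation go back to [Donoho (1988)], and multiscale methods were developed in [Davies *et al.* (2001)] and [Dümbgen *et al.* (2001)].

The closest work is [Davies *et al.* (2009)], where a chosen functional is minimized over a confidence region and so is not overestimated. Minimizing the number of local extrema gives the rate $(\ln N/N)^{1/3}$ where $f'\ne0$, and lowers a quadratic peak by $O((\ln N/N)^{2/5})$. In [Li *et al.* (2019)], guarantees on features are combined with nearly minimax rates for smoothness at most one. We know of no earlier determination of the minimax cost of such guarantees at higher smoothness. There is an analogy in numerical analysis, where total variation diminishing schemes lose accuracy at extrema [Osher *et al.* (1984)].

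We observe
$$dY(x)=f(x)\,dx+N^{-1/2}dB(x),\qquad x\in\mathbb R^d,$$
where $dB$ is Gaussian white noise. The function $f$ belongs to the set $\mathcal C$ of continuous functions on $\mathbb R^d$ vanishing outside $[0,1]^d$.

**Definition 1.** *An estimator $\hat f$ is* range preserving *at level $\alpha$ if, for every $f\in\mathcal C$, with probability at least $1-\alpha$,*
$$\min f\le\hat f(x)\le\max f\quad\text{for all }x.$$
*For $d=1$, it is a* time-change estimator *at level $\alpha$ if, for every $f\in\mathcal C$, with probability at least $1-\alpha$,*
$$\hat f=f\circ\tau\quad\text{for some non-decreasing }\tau:\mathbb R\to\mathbb R.\tag{1}$$

The map $\tau$ may jump and is not observed. Property (1) says that any values taken by $\hat f$ are taken by $f$ in the same order. Hence $\hat f$ obeys every constant bound obeyed by $f$, and $\vee_\omega\hat f\le\vee_\omega f$ for every gauge $\omega$. Also, $\hat f$ has no more modes than $f$, and $\hat f-c$ has no more sign changes than $f-c$, for every $c$.

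We show that over balls of $B^s_{pq}(\mathbb R)$, with $t=s-1/p>0$, the minimax $L_r$ risk of time-change estimators at a level $\alpha\in[1/N,1/8]$ is $N^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac s{2s+1},\ \frac{t+1/r}{2t+1},\ \frac{2+1/r}5\Big\}.\tag{2}$$
The first two terms are the classical ones. The third is the price of not knowing the constraints. It is never active for $r\le2$. It cannot be avoided even if we ask only that $\hat f$ be non-negative whenever $f$ is.

The method is to truncate each peak and valley of a wavelet estimator at a height that the data can confirm, and then to convolve with $\Phi_\varepsilon$. The main step in the analysis is a bound on the number of narrow peaks of a Besov function.

Section 2 states the general results, and Section 3 derives the minimax rates. Proofs are in Section 4, and the limits of the results are discussed in Section 5. Notation and quoted facts are collected in Appendix 0.

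## 2 General results about estimation under unknown constraints

Throughout, $1/N\le\alpha\le1/8$, $1\le p,r\le\infty$ and $t=s-d/p>0$. Put
$$\lambda=\Big(\frac{\ln N}N\Big)^{1/2},\qquad \mu=\Big(\frac{\ln(1/\alpha)}N\Big)^{1/2},\qquad\theta(\sigma)=\frac{\sigma+d/r}{\sigma+d/2},$$
so that $N^{-1/2}\le\mu\le\lambda\le1$. Let $W$ be a normed space with $B^s_{p1}\hookrightarrow W\hookrightarrow B^s_{p\infty}$, and let $W(L)=\{f\in\mathcal C:\|f\|_W\le L\}$. This covers $B^s_{pq}$ and, for $p<\infty$, $F^s_{pq}$, with $1\le q\le\infty$.

By adding and subtracting an independent copy of the noise, we obtain two independent observations $Y',Y''$ of $f$, each with noise level $(2/N)^{1/2}$. Write $\langle\cdot\rangle_A$ for the mean over a set $A$. To a finite list of sets $A_1,A_2,\dots$ determined by $Y'$ we attach the confidence limits
$$a^\pm_{A_k}=\langle Y''\rangle_{A_k}\pm\lambda_k|A_k|^{-1/2},\qquad\lambda_k=2\Big(\frac{\ln(4k^2/\alpha)}N\Big)^{1/2}.\tag{3}$$

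Our first result adjusts an arbitrary estimator. Let $g$ be an integrable estimator based on $Y'$ and vanishing outside $[0,1]^d$, and let $0<h\le1$. For each $i\ge0$ with $m_i=2^ih^d\le1$, let $A_{2i+1}$ and $A_{2i+2}$ be subsets of $[0,1]^d$ of volume $m_i$ on which $g$ is largest and smallest, respectively. Ties are broken by the first coordinate. Put
$$\hat v=\min\{0,\min_ka^+_{A_k}\},\qquad\hat w=\max\{0,\max_ka^-_{A_k}\},\qquad\hat f=\Phi_\varepsilon*\max\{\hat v,\min\{g,\hat w\}\}.\tag{4}$$

**Theorem 1.** *The estimator (4) is range preserving at level $\alpha$. For every $f\in\mathcal C$, $2<r\le\infty$ and $\varepsilon>0$,*
$$E\|\hat f-f\|_r\le C(d,r)\Big[E\|g-f\|_r+h^{d/r}\big(\omega_2(f;h)_\infty+\mu h^{-d/2}\big)\Big]+\tfrac12\omega_2(f;\varepsilon)_r .$$

Now let $d=1$. A compact interval $J$ is a *$(y,\delta)$-peak* of a continuous function $g$ if $|J|\le\delta$ and $\max_Jg$ exceeds the values of $g$ at both endpoints by at least $y>0$. The time-change estimator is built in three steps.

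*Step 1.* Fix an integer $S>2$ and a compactly supported orthonormal wavelet basis of class $C^S$. Keep the basis functions of levels $1\le 2^j\le N$ whose supports meet $[0,1]$. Let $g$ be obtained by soft thresholding the corresponding coefficients of $Y'$ at $4\lambda$. All these supports lie in a fixed interval $[-D,D]$.

*Step 2.* Call a closed dyadic interval $I\subset[-D,D]$ a *candidate* if $|I|\ge1/N$ and $I$ lies in a $((N|I|)^{-1/2},4|I|)$-peak of $g$ or of $-g$. List the candidates in order of non-decreasing length, and define $a_I^\pm$ by (3). Let $\mathcal I$ consist of the candidates and the half-lines $(-\infty,-D]$ and $[D,\infty)$. For the half-lines put $a^\pm_I=0$.

*Step 3.* Let $[I,x]$ be the convex hull of $I\cup\{x\}$, and define
$$\Gamma^-u(x)=\max_{I\in\mathcal I}\min\Big\{a_I^-,\min_{[I,x]}u\Big\},\qquad\Gamma^+u(x)=\min_{I\in\mathcal I}\max\Big\{a_I^+,\max_{[I,x]}u\Big\},$$
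$$\hat f=\Phi_\varepsilon*\Gamma^+\Gamma^-g,\qquad0<\varepsilon\le1/(2N).\tag{5}$$
The operators $\Gamma^\pm$ are the reconstruction operators of mathematical morphology [Vincent (1993)], with confidence limits as markers.

The rate depends on the position of $r$ relative to
$$r_*=\frac{2s+1}{\max\{1/p,\ s-2\}}\in(2,\infty].$$

**Theorem 2.** *Let $d=1$. The estimator (5) is a time-change estimator at level $\alpha$. If $1/p<s<S$, then $\sup_{f\in W(L)}E\|\hat f-f\|_r\le C\Psi_N$, where*
$$\Psi_N=\begin{cases}\lambda^{2s/(2s+1)}&\text{in case (A): } r<r_*,\\ \lambda^{\theta(t)}&\text{in case (B): } t<2,\text{ and } r>r_*\text{ or }r=\infty,\\ \mu^{\theta(2)}&\text{in case (C): } t>2\text{ and }r>r_*.\end{cases}$$

**Remark 1.** The estimator (5) does not depend on $s,p,L,W$ or $r$. Listing the candidates by length is what removes the factor $\ln N$ in case (C).

The lower bounds need much less than (1).

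**Theorem 3.** *(a) Fix one of the following statements, and suppose that for every $f\in\mathcal C$ it holds with probability at least $1-\alpha$:*

*(i) $\max\hat f\le\max f$;*

*(ii) $\hat f\ge0$ if $f\ge0$;*

*(iii) $\vee_\omega\hat f\le\vee_\omega f$, where $d=1$ and $\omega$ is one fixed convex gauge.*

*Then*
$$\sup_{f\in W(L)}E\|\hat f-f\|_r\ge c\max\{\mu^{\theta(t)},\mu^{\theta(2)}\}.$$
*Under (i) or (iii), the bound $c\mu^{\theta(2)}$ holds at a single $C^\infty$ function independent of $N$.*

*(b) Let $d=1$ and $s\ge1$. Suppose that for every $f\in\mathcal C$, with probability at least $1-\alpha$, the function $\hat f-c$ has no more sign changes than $f-c$ for all $c\in\mathbb R$. Then, for large $N$,*
$$\sup_{f\in W(L)}E\|\hat f-f\|_r\ge c\lambda^{2s/(2s+1)}.$$

Theorem 2 rests on two deterministic lemmata. In both, $g$ is continuous on $\mathbb R$ and vanishes outside $[-D,D]$.

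**Lemma 1.** *(a) We have $\Gamma^-g\le g\le\Gamma^+g$ and $\min g\le\Gamma^-g\le\Gamma^+\Gamma^-g\le\Gamma^+g\le\max g$.*

*(b) Each of $\Gamma^\pm g$ is locally constant where it differs from $g$.*

*(c) If $f\in\mathcal C$ and $a_I^-\le\langle f\rangle_I\le a_I^+$ for all candidates $I$, then (5) satisfies (1).*

**Lemma 2.** *Let $\|g\|_{B^s_{p\infty}}\le L$. Let $0<b<s$ and $b\ge\max\{1/p,s-2\}$, excluding the case $b=1/p=s-2$. Then any family of $(y,\delta)$-peaks of $g$ with disjoint interiors has at most*
$$C\big(\delta^{s-b}/y\big)^{1/b}$$
*members, where $C$ depends only on $s,p,b,L,D$.*

## 3 Applications

Let $R_N$ be the unconstrained minimax risk $\inf_{\hat f}\sup_{W(L)}E\|\hat f-f\|_r$. Let $R_N^{\rm range}$ and $R_N^{\rm time}$ be the same infimum over the two classes of Definition 1.

### 3.1 Range preserving estimators

**Corollary 1.** *For every $d\ge1$, $1\le r\le\infty$ and $t=s-d/p>0$ with $t\ne2$,*
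$$R_N^{\rm range}\asymp R_N+\mu^{\theta(\min\{t,2\})}.$$
*For these parameters, $R_N^{\rm range}/R_N$ grows like a positive power of $N$, up to logarithms, exactly when $t>2$ and $r>(2s+d)/(s-2)$. In that case*
$$R_N^{\rm range}\asymp\Big(\frac{\ln(1/\alpha)}N\Big)^{(2+d/r)/(4+d)}.$$

So known bounds cost nothing in any $L_r$, while unknown bounds have a polynomial cost in every $L_r$ with $r>2$, once $s$ is large enough.

### 3.2 Asymptotic-minimax optimality of the time-change estimator

**Corollary 2.** *Let $d=1$ and $s>1/p$. Then $R_N^{\rm time}\asymp\Psi_N$ in cases (B) and (C), and in case (A) if $s\ge1$. For all $s>1/p$ and $1\le r\le\infty$, including the boundaries between the cases,*
$$R_N^{\rm time}=N^{-\gamma+o(1)},$$
*with $\gamma$ given by (2). For $s<S$, the estimator (5) attains all these rates.*

For example, take Hölder classes and fixed $\alpha$. In $L_2$ the classical exponent is attained for every $s$. In $L_4$ it is attained up to $s=9/2$, beyond which the rate stays at $N^{-9/20}$. In $L_\infty$ it is attained up to $s=2$, beyond which the rate stays at $N^{-2/5}$.

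In case (C), Theorem 3(a) shows that the full property (1) costs no more, up to a constant, than inheriting positivity alone or a single $p$-variation bound.

## 4 Proofs

### 4.1 Preliminary lemmata

We first record a consequence of (3). Put
$$Z=1+\max_k\ \lambda_k^{-1}|A_k|^{1/2}\,\big|\langle Y''\rangle_{A_k}-\langle f\rangle_{A_k}\big|,$$
with $Z=1$ if the list is empty. Given $Y'$, the $k$-th difference is centred normal with variance $2/(N|A_k|)$. Hence, for $z\ge1$,
$$P(Z>1+z\mid Y')\le\sum_k2\Big(\frac\alpha{4k^2}\Big)^{z^2}\le\alpha\,32^{1-z^2}.\tag{6}$$
So each conditional moment of $Z$ is bounded by a constant. Taking $z=1$, we see that with probability at least $1-\alpha$ all the inequalities $a^-_{A_k}\le\langle f\rangle_{A_k}\le a^+_{A_k}$ hold. For every outcome,
$$|a^\pm_{A_k}-\langle f\rangle_{A_k}|\le Z\lambda_k|A_k|^{-1/2}.\tag{7}$$

**Proof of Lemma 1.** (a) The operators $\Gamma^\pm$ preserve order and continuity. Since $x\in[I,x]$, we have $\Gamma^-u\le u\le\Gamma^+u$. The terms given by the half-lines show that $\Gamma^\pm g$ vanish outside $(-D,D)$ and lie between $\min g$ and $\max g$. This proves (a).

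(b) Let $\Gamma^-g(x)<c<g(x)$, and let $U\ni x$ be an open interval on which $g>c$. For $z\in U$, the sets $[I,z]$ and $[I,x]$ differ only within $U$. Therefore
$$\min\{c,\Gamma^-g(z)\}=\min\{c,\Gamma^-g(x)\}<c,$$
and $\Gamma^-g(z)=\Gamma^-g(x)$. The argument for $\Gamma^+$ is symmetric.

(c) Put $u=\Gamma^-g$ and $T=\Gamma^+u$. Suppose $u(x)\ge c$, and let $I$ attain the maximum defining $u(x)$. Then $a_I^-\ge c$, and $u\ge c$ on $[I,x]$. Thus each component of $\{u\ge c\}$ contains some $I\in\mathcal I$ with $a_I^-\ge c$. Symmetrically, each component of $\{T\le c\}$ contains some $I$ with $a^+_I\le c$.

Each component of $\{T\ge c\}$ also contains some $I$ with $a_I^-\ge c$. Indeed, by (b), $T$ is constant on the closure of each component of the bounded open set $\{T>u\}$. So a component of $\{T\ge c\}$ contains a point where $T=u$. Since $T\ge u$, it contains the whole component of $\{u\ge c\}$ through that point.

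The function $T$ is a minimum of finitely many functions, each non-increasing to the left of some point and non-decreasing to its right. Between consecutive such points, $T$ is the minimum of a non-decreasing and a non-increasing function. Hence $T$ has finitely many monotone pieces. If $T\equiv0$, take $\tau\equiv0$.

Otherwise, let $P_1<\dots<P_K$ be the maximal intervals of constancy, possibly single points, at which $T$ changes direction. Let $c_1,\dots,c_K$ be the values of $T$ on them. Each $P_k$ is a compact component of $\{T\ge c_k\}$ or of $\{T\le c_k\}$, so it contains a candidate with the property just shown. Consequently $|P_k|\ge1/N$. Also, there is $z_k\in P_k$ with $f(z_k)\ge c_k$ if $P_k$ is a maximum, and $f(z_k)\le c_k$ if it is a minimum.

Let $x_k$ be the midpoint of $P_k$, and put $x_0=-\infty$, $x_{K+1}=\infty$ and $c_0=c_{K+1}=0$. Since $\varepsilon\le|P_k|/2$, the function $\hat f=\Phi_\varepsilon*T$ moves monotonically from $c_{k-1}$ to $c_k$ between $x_{k-1}$ and $x_k$. Choose $z_0<z_1$ and $z_{K+1}>z_K$ at which $f$ vanishes. Starting from $\zeta_0=z_0$, define
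$$\tau(x)=\min\{z\ge\zeta_{k-1}:f(z)=\hat f(x)\}\quad(x_{k-1}<x\le x_k),\qquad\zeta_k=\tau(x_k)\quad(k\le K).$$
Inductively, $f(\zeta_{k-1})=c_{k-1}$ and $\zeta_{k-1}\le z_{k-1}$. The value $\hat f(x)$ lies between $f(\zeta_{k-1})$ and $f(z_k)$. By the intermediate value theorem, $\tau(x)$ exists and is at most $z_k$, which continues the induction. The first hitting time of a level cannot decrease as the level moves away from $c_{k-1}$. So $\tau$ is non-decreasing. □

**Proof of Lemma 2.** Counting near-critical points by polynomial approximation is an idea of [Yomdin (1983)]. Here the approximation is by splines with free knots, and the error is measured partly through its second derivative.

We may intersect the peaks with $[-D,D]$. On this interval, write $g=\sum_{j,k}c_{jk}Q(2^j\cdot-k)$ as in fact (F3) of Appendix 0. There are $O(2^j)$ terms at level $j$, so Hölder's inequality gives
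$$\sum_k|c_{jk}|^{1/b'}\le C2^{-j(s-b')/b'}\qquad\text{for }b'\ge1/p,\ b'>0.\tag{8}$$

Put $\kappa=y/\delta^2$. Suppose that $g=G+F+H$, where $G$ is the sum of $M$ terms of the expansion, $F\in C^2$, and
$$|F''|\le\kappa,\qquad|H|\le y/4.\tag{9}$$
We claim that the family has at most $CM$ members.

On each peak, $G+F$ has an interior maximum that exceeds its endpoint values by at least $y/2$. Taylor's formula from this maximum to the nearer endpoint gives an interior point where $(G+F)''\le-4\kappa$, and so $G''\le-3\kappa$. In particular, there is no peak if $M=0$. Between the maxima on two consecutive peaks, Rolle's theorem gives a point where $(G+F)''=0$, and so $G''\ge-\kappa$.

Group the peaks into consecutive pairs. Then $G''+2\kappa$ changes sign inside the convex hull of each pair. This function has $O(M+1)$ polynomial pieces of bounded degree, and the claim follows.

We now choose thresholds $T_j$ and let $G$ consist of the terms with $|c_{jk}|>T_j$.

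*Case $b>s-2$.* Put $\sigma=s-b\in(0,2)$, fix $0<\eta<\min\{\sigma,2-\sigma\}$, and set
$$T_j=c\,y\,\rho_j^{-\sigma}\max\{\rho_j,\rho_j^{-1}\}^\eta,\qquad\rho_j=2^j\delta.$$
Let $F$ collect the remaining terms with $\rho_j\le1$, and $H$ those with $\rho_j>1$. Then
$$|F''|\le Cc\,\kappa\sum_{\rho_j\le1}\rho_j^{2-\sigma-\eta},\qquad|H|\le c\,y\sum_{\rho_j>1}\rho_j^{\eta-\sigma}.$$
So (9) holds for small $c$. By (8) with $b'=b$,
$$M\le C\sum_j(2^{-j\sigma}/T_j)^{1/b}\le C(\delta^\sigma/y)^{1/b}\sum_j\max\{\rho_j,\rho_j^{-1}\}^{-\eta/b}\le C(\delta^\sigma/y)^{1/b}.$$

*Case $b=s-2>1/p$.* Fix $b'\in(1/p,b)$, and put $\eta=(b-b')/2$ and $X=\kappa^{-1/b}$. Set $T_j=0$ if $2^j\le X$, and $T_j=c\kappa4^{-j}(X/2^j)^\eta$ otherwise. Let $F$ collect all remaining terms, and put $H=0$. The series for $F$ converges in $C^2$, and (9) holds for small $c$. Since $s-b'=2+2\eta$, (8) gives
$$M\le CX+C\sum_{2^j>X}\big(2^{-j(s-b')}/T_j\big)^{1/b'}\le CX+CX\sum_{2^j>X}(X/2^j)^{\eta/b'}\le CX.$$
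As $X=(\delta^2/y)^{1/b}$, this is the required bound. □

The next lemma collects standard properties of soft thresholding (cf. [Donoho *et al.* (1995)]).

**Lemma 3.** *Let $d=1$, $1/p<s<S$ and $f\in W(L)$, and let $g$ be as in Step 1. There is an event $\Omega$, determined by $Y'$, such that $E[(1+\|g\|_\infty)1_{\Omega^c}]\le C/N$ and, on $\Omega$:*

*(a) $\|g\|_{B^s_{p\infty}}\le C$;*

*(b) $|\langle g-f\rangle_I|\le C\lambda|I|^{-1/2}$ for every bounded interval $I$;*

*(c) $\|g-f\|_\infty\le C\lambda^{2t/(2t+1)}$;*

*(d) $\|g-f\|_r\le C\max\{\lambda^{2s/(2s+1)},\lambda^{\theta(t)}\}$, with an extra factor $\ln N$ if $r=(2s+1)p<\infty$.*

**Proof.** Let $\Omega$ be the event that each of the $O(N)$ empirical coefficients is within $4\lambda$ of its mean. Then $P(\Omega^c)\le CN^{-3}$. Also $\|g\|_\infty\le C+C\max|\zeta_{jk}|$, where $\zeta_{jk}$ are the standardized errors, so $E\|g\|^2_\infty\le CN$. The Cauchy–Schwarz inequality gives the first claim.

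Let $\beta_{jk}$ and $\hat\beta_{jk}$ be the coefficients of $f$ and $g$. On $\Omega$,
$$|\hat\beta_{jk}|\le|\beta_{jk}|,\qquad|\hat\beta_{jk}-\beta_{jk}|\le\min\{|\beta_{jk}|,C\lambda\}.$$
This includes the levels $2^j>N$, where $|\beta_{jk}|\le C2^{-j/2}$. Now (a) follows from (F2).

Wavelets have mean zero, so at each level only $O(1)$ of the relevant basis functions have a non-zero integral over $I$. Each such integral is at most $C\min\{2^{j/2}|I|,2^{-j/2}\}$ in absolute value. The sum over $j$ is $O(|I|^{1/2})$, which proves (b).

The level-$j$ part $e_j$ of $g-f$ satisfies
$$\|e_j\|_\infty\le C\min\{\lambda2^{j/2},2^{-jt}\},\qquad\|e_j\|_p\le C2^{-js}.$$
Summation gives (c), and also (d) for $r\le p$. For $r>p$, Hölder's inequality gives
$$\|e_j\|_r\le C\min\big\{\lambda2^{j/2},\ (\lambda2^{j/2})^{1-p/r}2^{-jsp/r},\ 2^{-j(t+1/r)}\big\}.$$
The first two sequences cross at the value $\lambda^{2s/(2s+1)}$, and the last two at $\lambda^{\theta(t)}$. There are $O(\ln N)$ levels between the crossings. The middle sequence is geometric, with ratio one only if $r=(2s+1)p$. Summation gives (d). □

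### 4.2 Proofs of main results

**Proof of Theorem 1.** The function $f$ takes the value $0$. So, by (6), with probability at least $1-\alpha$,
$$\min f\le\hat v\le0\le\hat w\le\max f.$$
Convolution with $\Phi_\varepsilon$ preserves constant bounds, so $\hat f$ is range preserving.

Truncation and convolution are contractions in $L_r$. Hence
$$\|\hat f-f\|_r\le\|g-f\|_r+\|(f-\hat w)_+\|_r+\|(\hat v-f)_+\|_r+\tfrac12\omega_2(f;\varepsilon)_r.$$
By symmetry, it suffices to bound $u=(f-\hat w)_+$.

For a function $\phi$, let $\phi^\sharp(m)$ be its largest mean over subsets of $[0,1]^d$ of volume $m$. Put $e=|g-f|^\sharp$. The choice of $A_{2i+1}$ and (7) give
$$f^\sharp(m_i)\le\langle g\rangle_{A_{2i+1}}+e(m_i)\le\langle f\rangle_{A_{2i+1}}+2e(m_i)\le\hat w+\Delta_i,$$
where $\Delta_i=2e(m_i)+Z\lambda_{2i+1}m_i^{-1/2}$. So the decreasing rearrangement of $u$ is at most $\Delta_i$ on $[m_i,2m_i)$.

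To treat $(0,m_0)$, let $x_0\in[0,1]^d$ be a maximum point of $f$. For every $z$,
$$f(x_0)-f(x_0+z)\le2f(x_0)-f(x_0+z)-f(x_0-z)\le\omega_2(f;|z|)_\infty.\tag{10}$$
Average this over a subcube of side $h$ containing $x_0$. We get $\max f\le f^\sharp(m_0)+C\omega_2(f;h)_\infty$, and so $\|u\|_\infty\le\Delta_0+C\omega_2(f;h)_\infty$. This settles $r=\infty$. For $r<\infty$,
$$\|u\|_r\le Ch^{d/r}\omega_2(f;h)_\infty+\Big(2\sum_im_i\Delta_i^r\Big)^{1/r}.$$
Since $e$ is non-increasing, Hardy's inequality gives
$$\sum_im_ie(m_i)^r\le2\int_0^1e^r\le C\|g-f\|_r^r.$$
Since $\lambda_{2i+1}\le C\mu\sqrt{1+i}$ and $r>2$,
$$\sum_i\lambda_{2i+1}m_i^{1/r-1/2}\le C\mu h^{d/r-d/2}.$$
It remains to take expectations and use $EZ\le C$. □

**Proof of Theorem 2.** Property (1) follows from (6) and Lemma 1(c), for every $f\in\mathcal C$.

*Reduction.* By Lemma 1(a),
$$\|\hat f-f\|_r\le\|g-f\|_r+\|g-\Gamma^-g\|_r+\|\Gamma^+g-g\|_r+\tfrac12\omega_2(f;\varepsilon)_r.$$
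The event $\Omega^c$ contributes at most $C/N$ to the risk, so we work on $\Omega$.

The bound in Lemma 3(d) is $O(\Psi_N)$ in cases (A) and (B). In case (C), both $2s/(2s+1)$ and $\theta(t)$ strictly exceed $\theta(2)$, so it is again $O(\Psi_N)$, even with the extra logarithm. By (F1),
$$\omega_2(f;\varepsilon)_r\le CN^{-\min\{1/2,\,s,\,t+1/r\}}\le C\max\{\lambda^{2s/(2s+1)},\lambda^{\theta(t)}\}\le C\Psi_N.$$
By symmetry and (6), it remains to prove that $u=g-\Gamma^-g$ satisfies $\|u\|_r\le CZ^C\Psi_N$.

*The removed parts are narrow peaks.* Fix $y>0$. Let $J$ be the closure of a component of $\{u>y\}$ that meets $\{u>2y\}$. By Lemma 1(b), $\Gamma^-g$ equals a constant $c_J$ on $J$. Thus $g\ge c_J+y$ on $J$, with equality at the endpoints, and $J$ is a $(y,|J|)$-peak of $g$.

Choose a dyadic interval $I\subset J$ with $|I|\ge|J|/4$. It is a candidate as soon as $|I|\ge\max\{1/N,1/(Ny^2)\}$. Since $y\le\|u\|_\infty\le C$, either $|I|\le C/(Ny^2)$, or $I$ is a candidate, say the $k$-th. In the second case $a_I^-\le c_J$, for otherwise $\Gamma^-g>c_J$ on $I$. Then (7) gives
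$$y\le\langle g\rangle_I-a_I^-\le|\langle g-f\rangle_I|+Z\lambda_k|I|^{-1/2}.\tag{11}$$
There are $O(N)$ candidates and $\alpha\ge1/N$, so $\lambda_k\le C\lambda$. By Lemma 3(b), in both cases
$$|J|\le CZ^2\lambda^2/y^2.\tag{12}$$

Suppose that all these intervals $J$ have length at most $\delta$. They cover $\{u>2y\}$ and have disjoint interiors. So, for any $b$ allowed in Lemma 2,
$$|\{u>2y\}|\le C\min\{1,(\delta^s/y)^{1/b}\}.\tag{13}$$
Moreover, apply (10) to $g$ at its maximum on $J$, with the step $z$ reaching the nearer endpoint. With (F1), this shows that, for $t\ne2$,
$$\{u>2y\}\ne\emptyset\quad\Longrightarrow\quad y\le C\delta^{\min\{t,2\}}.\tag{14}$$

*Case (A).* Put $y_0=(Z\lambda)^{2s/(2s+1)}$. By (12) and (13),
$$|\{u>2y\}|\le C\min\{1,(y_0/y)^{(2s+1)/b}\}.\tag{15}$$
Choose $b<s$ slightly larger than $\max\{1/p,s-2\}$, so that $r<(2s+1)/b$. Integration against $y^{r-1}dy$ gives $\|u\|_r\le Cy_0$.

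*Case (B).* Put $\delta_1=(Z\lambda)^{1/(t+1/2)}$. By (12) and (14), $\|u\|_\infty\le C\delta_1^t$, which settles $r=\infty$. If $r_*<r<\infty$, then $p<\infty$ and (15) holds with $b=1/p$. Since $(y_0/\delta_1^t)^{r_*}=\delta_1$,
$$\|u\|_r^r\le C\int_0^{C\delta_1^t}y^{r-1}(y_0/y)^{r_*}dy\le C\delta_1^{tr+1}=C(Z\lambda)^{r\theta(t)}.$$

*Case (C).* Take $b=s-2$, and put $y_*=\mu^{4/5}$ and $\Lambda(y)=1+\ln_+(y_*/y)$. We improve (12) to
$$|J|\le CZ^4\Lambda(y)\mu^2/y^2.\tag{16}$$

If $y\le2\|g-f\|_\infty$, then Lemma 3(c) and $2t/(2t+1)>4/5$ give $\Lambda(y)\ge c\ln N$. So (16) follows from (12). It is also clear if $|I|\le C/(Ny^2)$. We may therefore assume that $y>2\|g-f\|_\infty$ and that $I$ is the $k$-th candidate.

We bound $k$. A candidate of length $\delta$ lies in a $((N\delta)^{-1/2},4\delta)$-peak of $g$ or $-g$, which extends at most $3\delta$ beyond it. Among the candidates of this length and of one sign, every seventh from left to right gives peaks with disjoint interiors. By Lemma 2, there are at most $C(N\delta^5)^{1/(2b)}$ candidates of length $\delta$. Summing over dyadic $\delta\le|I|$, we get
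$$k\le C(N|I|^5)^{1/(2b)}.$$
Put $X=y^2|I|/\mu^2$, so that $N|I|^5=\ln(1/\alpha)X^5(y_*/y)^{10}$. By (11),
$$X\le\frac{4Z^2\lambda_k^2}{\mu^2}=16Z^2\,\frac{\ln(4k^2/\alpha)}{\ln(1/\alpha)}\le CZ^2\big(\Lambda(y)+\ln_+X\big).$$
As $\ln_+X\le X^{1/2}$, it follows that $X\le CZ^4\Lambda(y)$. This proves (16).

Now (14) and (16) give $\|u\|_\infty\le CZ^2y_*$, which settles $r=\infty$. By (13) and (16),
$$|\{u>2y\}|\le C\big(Z^4\Lambda(y)\big)^{s/b}\mu^{2/5}(y_*/y)^{r_*}.$$
For $r_*<r<\infty$, integrate against $y^{r-1}dy$ over $(0,CZ^2y_*)$. This gives
$$\|u\|_r\le CZ^Cy_*\mu^{2/(5r)}=CZ^C\mu^{\theta(2)}.\qquad\square$$

**Proof of Theorem 3.** (a) If $\|f-f_1\|_2\le\mu/2$ and $P_{f_1}(\mathcal E)\le\alpha$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$P_f(\mathcal E)\le\big(\alpha\,e^{N\|f-f_1\|_2^2}\big)^{1/2}\le\alpha^{3/8}<\tfrac12.\tag{17}$$

Let $\ell\ge0$ and $f_1=\min\{f,\ell\}$. Under (i), $P_{f_1}(\max\hat f>\ell)\le\alpha$. The same holds under (iii) if $f$ is non-negative and unimodal. Indeed, a convex gauge is superadditive, so $\vee_\omega f_1\le2\omega(\ell)$, while $\vee_\omega\hat f\ge2\omega(\max\hat f)$ because $\hat f$ has compact support. In both cases, (17) gives
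$$E_f\|\hat f-f\|_r\ge\tfrac12\|(f-\ell)_+\|_r\quad\text{whenever}\quad\|(f-\ell)_+\|_2\le\mu/2.\tag{18}$$

Let $x_0$ be the centre of the cube. Choose a non-negative $\phi\in C_0^\infty((0,1)^d)$, radially non-increasing about $x_0$ and equal to $1-|x-x_0|^2$ near $x_0$. Apply (18) with each of the choices
$$f=c_0\phi,\qquad\ell=c_0(1-h^2),\qquad h=c_1\mu^{1/(2+d/2)};$$
$$f=c_0h^t\phi\big(x_0+(\cdot-x_0)/h\big),\qquad\ell=0,\qquad h=c_1\mu^{1/(t+d/2)}.$$
For small $c_0$, both functions are in $W(L)$, by (F1). For every $r$, the norm $\|(f-\ell)_+\|_r$ has order $h^{2+d/r}$ in the first choice and $h^{t+d/r}$ in the second. So for small $c_1$ the condition in (18) holds, and we obtain $c\mu^{\theta(2)}$ and $c\mu^{\theta(t)}$.

Under (ii), take $f_1=f_+$. Then (18) holds with $(-f)_+$ in place of $(f-\ell)_+$. Apply it to $c_0\phi(x)(|x-x_0|^2-h^2)$ and to the negative of the second function, with the same values of $h$.

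(b) Let $\phi\in C_0^\infty(0,1)$ be non-negative and unimodal, with $\phi(x)=x$ on $[1/4,3/4]$. Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi(z)=z$ near $0$ and $1$. We require $\chi$ to equal $\frac23,\frac13,\frac23$ on $[\frac17,\frac27],[\frac37,\frac47],[\frac57,\frac67]$, respectively. Put $\psi(z)=\chi(z)-z$, extended by zero.

Let $K=\lceil\lambda^{-2/(2s+1)}\rceil$, $h=1/(2K)$ and $x_k=1/4+kh$. With independent fair bits $\xi_0,\dots,\xi_{K-1}$, define
$$f_\xi=c_0h^{s-1}\phi+c_0h^s\sum_k\xi_k\,\psi\big((\cdot-x_k)/h\big).$$
Since $s\ge1$, (F1) shows that every $f_\xi$ is in $W(L)$ for small $c_0$.

Put $\ell_k=c_0h^{s-1}(x_k+h/2)$. The three plateaux of $\chi$ correspond to three subintervals of $[x_k,x_k+h]$. Let $\mathcal K$ be the set of $k$ such that $\hat f-\ell_k$ takes a positive value on the first subinterval, a negative value on the second, and a positive value on the third.

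If $k\in\mathcal K$, then $\hat f-\ell_k$ has at least four sign changes. If $\xi_k=0$, then $f_\xi-\ell_k$ has exactly two, whatever the other bits are. Thus, with probability at least $1-\alpha$, we have $\xi_k=1$ for all $k\in\mathcal K$.

Given the data, the bits are independent. Given $\xi$, the log-likelihood ratio of $\xi_k=1$ against $\xi_k=0$ is normal with mean $\pm\nu^2/2$ and variance
$$\nu^2=Nc_0^2h^{2s+1}\|\psi\|_2^2\le(\ln K)/100,$$
for small $c_0$ and large $N$. With probability at least $1-1/K$, all these ratios are at most $\nu^2/2+2\nu\sqrt{\ln K}\le\frac14\ln K$. Each bit then has posterior probability at least $\frac12K^{-1/4}$ of being zero. Consequently,
$$P(|\mathcal K|\ge K/4)\le\alpha+1/K+\exp(-K^{3/4}/8).$$
Also, $\sum_k\xi_k\ge3K/8$ with probability tending to one. So for large $N$, with probability at least $1/2$, at least $K/8$ indices satisfy $\xi_k=1$ and $k\notin\mathcal K$. For each of them, $|\hat f-f_\xi|\ge c_0h^s/6$ throughout one of the three subintervals, which has length $h/7$. The Bayes risk in $L_1[0,1]$, and hence in $L_r$, is at least $ch^s\asymp\lambda^{2s/(2s+1)}$. □

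### 4.3 Proofs of corollaries

**Proof of Corollary 1.** The lower bound follows from Theorem 3(a) and $R_N^{\rm range}\ge R_N$.

Let $r>2$. The process $Y'/\sqrt2$ is an observation of $f/\sqrt2\in W(L)$ with noise level $N^{-1/2}$. So some estimator $g$ based on $Y'$ has maximal risk at most $2R_N$. Apply Theorem 1 with $h=\mu^{1/(\min\{t,2\}+d/2)}$ and $\varepsilon$ sufficiently small, and use (F1).

For $r\le2$, use the estimator just obtained for an index $r'>2$ close to $2$. Since $\theta\to1$ as $r'\to2$, fact (F4) bounds its $L_{r'}$ risk by $CN^{-s/(2s+d)}$. The supports are bounded, so its $L_r$ risk has the same bound, which is at most $CR_N$.

Finally, $\theta(\min\{t,2\})$ is smaller than both $\theta(t)$ and $2s/(2s+d)$ exactly when $t>2$ and $r>(2s+d)/(s-2)$. With (F4), this gives the last assertions. □

**Proof of Corollary 2.** The upper bounds in cases (A)–(C) are Theorem 2, with $S>s$. The lower bounds follow from Theorem 3(b) in case (A) with $s\ge1$, from (F4) in case (B), and from Theorem 3(a) in case (C).

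For all parameters, (F4) and Theorem 3(a) give $R_N^{\rm time}\ge cN^{-\gamma}$. For every $s'<s$ close enough to $s$, the triple $(s',p,r)$ falls into one of the three cases, and $W\hookrightarrow B^{s'}_{p\infty}$. Apply Theorem 2 and let $s'\uparrow s$, using the continuity of $\gamma$. □

## 5 Remarks

For $s>2$, formula (2) is the classical formula with $p$ replaced by $\min\{p,1/(s-2)\}$. Lemma 2 explains this: however large $p$ is, a smooth function has parabolic peaks, and the estimator must cut their tops off.

Some logarithmic factors remain undetermined. In case (A) with $s<1$, we have only placed $R_N^{\rm time}$ between constant multiples of $N^{-s/(2s+1)}$ and $(\ln N/N)^{s/(2s+1)}$. For parameters outside cases (A)–(C), we have found only the exponent.

The estimators are infinitely differentiable, but we claim no bound on their derivatives uniformly in $N$. All results are proved for Gaussian white noise. Density estimation and discrete regression are not treated.

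Smoothness of $f$ on the whole line matters. On an interval without boundary conditions, a maximum can occur at an endpoint with non-zero slope. The argument for (18), applied to $f(x)=x$, then gives range preserving estimators the lower bound $c\mu^{\theta(1)}$, which is of larger order than $\mu^{\theta(2)}$ for $r>2$.

## Appendix 0. Preliminaries and notation

Constants $C,c>0$ may depend on $d,s,p,r,L,W$ and the wavelet basis, but not on $N$, $\alpha$ or $f$. The relation $\asymp$ means two-sided bounds with such constants for large $N$. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. Estimators may be randomized. Those in Definition 1 and Theorem 3 are understood to be continuous with compact support.

A *gauge* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The Wiener–Young variation is
$$\vee_\omega f=\sup_{x_0<\dots<x_n}\sum_i\omega(|f(x_i)-f(x_{i-1})|).$$
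The second modulus of smoothness is
$$\omega_2(f;\delta)_r=\sup_{|z|\le\delta}\|f(\cdot+z)-2f+f(\cdot-z)\|_r.$$

The kernel $\Phi\in C^\infty$ is even, non-negative, supported in the unit ball and of integral one, and $\Phi_\varepsilon=\varepsilon^{-d}\Phi(\cdot/\varepsilon)$. Then $\|\Phi_\varepsilon*f-f\|_r\le\frac12\omega_2(f;\varepsilon)_r$ ([Dechevsky *et al.* (1999)], Lemma 0.5).

We use the following known facts.

**(F1)** [Triebel (1983)]. For $f$ with support in a fixed bounded set and $\|f\|_{B^s_{p\infty}}\le C$, the Besov embeddings give
$$\omega_2(f;\delta)_\infty\le C\delta^{\min\{t,2\}}\quad(t\ne2),\qquad\omega_2(f;\delta)_r\le C\delta^{\min\{1/2,\,s,\,t+d/r\}}.$$
For an integer $m>s$, one has $\|f\|_{B^s_{p1}}\le C\|f\|_p^{1-s/m}\|f\|_{W_p^m}^{s/m}$, where $W^m_p$ is the Sobolev space.

**(F2)** [Meyer (1992)]. For $d=1$ and $0<s<S$, the norm of $B^s_{p\infty}$ is equivalent to $\sup_j2^{j(t+1/2)}\|(\beta_{jk})_k\|_{\ell_p}$. Here $\beta_{jk}$ are the wavelet coefficients, with the scaling functions counted in level $0$.

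**(F3)** [DeVore *et al.* (1988)]. Let $Q$ be the cardinal B-spline of a fixed order greater than $s+3$. On $[-D,D]$, each $g\in B^s_{p\infty}(\mathbb R)$ has an expansion $\sum_{j\ge0}\sum_kc_{jk}Q(2^j\cdot-k)$ with
$$\|(c_{jk})_k\|_{\ell_p}\le C2^{-jt}\|g\|_{B^s_{p\infty}}.$$
It converges uniformly because $t>0$.

**(F4)** [Delyon *et al.* (1996)], [Donoho *et al.* (1997)], [Lepski *et al.* (1997)], [Lepski (2015)]. One has
$$R_N\ge c\max\{N^{-s/(2s+d)},\lambda^{\theta(t)}\}.$$
The reverse inequality holds up to a constant if $r\ne p(2s+d)/d$, and up to a power of $\ln N$ otherwise.
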